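# Optimal bypass transforms for sign-changing integrands

Claude

*Autonomous unpublished manuscript*

**Keywords:** Importance sampling; Control variates; Inverse transform sampling; Normalizing flows; Zero variance

**Abstract.** We determine how far the variance can be reduced when a proposal law is generated from a uniform vector by a homeomorphism of the unit hypercube, and the same uniform vector supplies linear control variates. Importance sampling alone leaves a positive variance on any integrand taking both signs. We prove that in dimension $d\ge2$ the combined variance has infimum zero for every square integrable integrand. One control variate and a smooth map composed of $\max\{d,3\}$ one-coordinate inverse transforms suffice, and no smaller number of such transforms works for all integrands. In dimension one, for integrands that are nonzero almost everywhere, the optimal proposal lies in an explicit one-parameter family, and the minimal variance vanishes exactly when the sign changes at most once. We also characterize the sign-changing integrands for which zero variance is attained. For $d\ge2$ and maps with Lipschitz constant at most $L$, the optimal variance has exact order $1/L$ if the integrand is smooth and nonvanishing on each closed cell of a grid and its positive set has two separated parts. The maps depend on the integrand, as does the classical optimal proposal.

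## 1. Introduction

An adaptive variance reduction method searches a family of estimators for its best member. To judge whether a richer family is worth searching, one needs to know what the best member could achieve. Consider the integral

$$\mu:=\int_{(0,1)^d}\Psi(\mathbf x)\,d\mathbf x=m_+-m_-,\qquad m_\pm:=\int_{(0,1)^d}\Psi^\pm(\mathbf x)\,d\mathbf x. \tag{1.1}$$

For importance sampling the answer goes back to Kahn and Marshall [6]. The best proposal density is proportional to $|\Psi|$, and it leaves the variance

$$\Big(\int|\Psi|\Big)^2-\mu^2=4m_+m_-, \tag{1.2}$$

which we call the *sign barrier*. If fixed control variates are added to $\Psi$ before the change of measure, as in the joint optimization of Henderson and Pasupathy [5], then (1.2) applies to the modified integrand. A barrier remains unless that integrand has one sign.

Kawai [8] combines the two techniques in the opposite order. A uniform vector $U$ passes through a continuous invertible *bypass transform* $T$ [7], and $U$ itself serves as the control variates. With $q$ the density of $T(U)$, the estimator is

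$$\frac{\Psi(T(U))}{q(T(U))}+\langle\boldsymbol\xi,U-\mathbb 1_d/2\rangle. \tag{1.3}$$

The analysis in [8] concerns a prescribed parametric family of transforms. It gives a few zero-variance examples, all with positive integrands, and regards them as artificial. It also leaves open which order of the two techniques is better.

In this paper we ask what replaces (1.2) for the estimator (1.3) when the transform is free. The answer depends on how the proposal is generated, and not only on its law. We measure a transform by its number of *inversions*, each of which redraws one coordinate by inverse transform sampling, given the current values of the others. The Rosenblatt transform [16], the standard way to generate a general law, uses $d$ inversions.

Our main result (Theorem 4.1) is that for $d\ge2$ and every square integrable integrand, the variance of (1.3) can be made arbitrarily small with one scalar control variate and $\max\{d,3\}$ smooth inversions. This number is optimal. From dimension three on, removing the sign barrier therefore takes no more inversions than ordinary sampling. Yet neither Rosenblatt transforms nor quadratic optimal transport maps can remove it in general (Proposition 2.2).

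Dimension one is different. For integrands that are nonzero almost everywhere, we show (Theorem 4.2) that the optimal proposal has the form

$$q(x)\propto\frac{|\Psi(x)|}{\sqrt{1-\kappa\big(\int_0^x\Psi-\mu/2\big)}}, \tag{1.4}$$

and that a positive variance remains as soon as there are two sign changes. Theorem 4.3 decides when zero variance is attained, and Theorem 4.4 gives the cost of a Lipschitz constraint. Table 1 summarizes the comparison.

**Table 1.** Infimum of the estimator variance over all proposals and coefficients.

(a) Existing benchmarks, both given by (1.2).

| Estimator | Infimum |
|---|---|
| Importance sampling alone | $4m_+m_-$ |
| Linear control variates first | $\min_{\boldsymbol\xi}\Vert\Psi+\langle\boldsymbol\xi,\cdot-\mathbb 1_d/2\rangle\Vert_1^2-\mu^2$ |

(b) The estimator (1.3).

| Dimension | Infimum | Inversions needed for infimum zero on all integrands |
|---|---|---|
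| $d=1$, $\Psi\ne0$ a.e. | attained by (1.4) | no number suffices |
| $d=2$ | $0$ | $3$ |
| $d\ge3$ | $0$ | $d$ |

The closest earlier idea is the positivisation of Owen and Zhou [13], which samples $\Psi^+$ and $\Psi^-$ from separate proposals. If $T$ could be discontinuous, it could imitate positivisation by switching between two samplers. Our results concern a single continuous invertible map, as required both in [8] and in normalizing flows [11]. Neural control variates [4,12] use separate flows for the control function and the proposal, and [4] devotes one flow to each sign. Polynomial control variates in the input variables of a sampler are used in [2,10], where they are fitted to a map chosen beforehand. Koehler, Mehta and Risteski [9] prove that three affine coupling layers approximate general laws in Wasserstein distance. We share their idea of storing information in the fine-scale position of a coordinate, but a variance bound also requires control of the Jacobian in $L^2$. We know of no earlier solution of the minimal variance problem for (1.3).

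## 2. Problem formulation

We first fix notation. Integrals without a stated domain, and the norms $\|\cdot\|_r$, refer to Lebesgue measure on the unit hypercube. We write $\mathrm{Leb}$ for that measure, $f^\pm$ for the positive and negative parts of $f$, $\mathbb 1_d$ for the vector of ones and $\mathbf e_i$ for the $i$-th unit vector. Smooth means $C^\infty$ up to the boundary. Throughout, $\Psi\in L^2((0,1)^d)$ and $A:=\|\Psi\|_1>0$. A function on $(0,1)$ *changes sign at most $m$ times* if the interval splits into at most $m+1$ subintervals on each of which it is a.e. nonnegative or a.e. nonpositive.

### 2.1. Bypass maps

We call $T$ a *bypass map* if it satisfies the following condition.

**Assumption 2.1.** The map $T$ is a homeomorphism of $(0,1)^d$ onto itself, and $T(U)$ has a density $q$ that is positive almost everywhere.

Equivalently, $T$ is a homeomorphism such that $T$ and $T^{-1}$ preserve null sets. The transforms $G(G^{-1}(\cdot;\boldsymbol\theta);\boldsymbol\theta_0)$ of [8] are of this kind. Conversely, the maps constructed for Theorem 4.1 arise in that way (Section B.3). Define $T^*f:=(f/q)\circ T$, so that

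$$\int_BT^*f=\int_{T(B)}f,\qquad \|T^*f\|_1=\|f\|_1,\qquad \|T^*f\|_2^2=\int\frac{f^2}{q},\qquad (S\circ T)^*=T^*S^*. \tag{2.1}$$

An *inversion* in coordinate $i$ is a bypass map that alters only that coordinate. It is strictly monotone on each line parallel to the $i$-th axis, and by continuity the direction is the same on all lines. We call an inversion *smooth* if its inverse replaces $x_i$ by $\int_0^{x_i}\rho\,dx_i$, where $\rho$ is smooth and strictly positive on $[0,1]^d$ and $\int_0^1\rho\,dx_i\equiv1$. A smooth inversion $S$ is a diffeomorphism of the closed hypercube, and $S^*$ is bounded on $L^2$. It is a coupling layer in the sense of [11], acting on one coordinate.

### 2.2. Estimator variance

The estimator (1.3) is unbiased. Its variance is

$$\Sigma(T,\boldsymbol\xi):=\big\|T^*\Psi-\mu+\langle\boldsymbol\xi,\cdot-\mathbb 1_d/2\rangle\big\|_2^2=\int\frac{\Psi^2}{q}-\mu^2+2\langle\boldsymbol\xi,\mathbf w(T)\rangle+\frac{|\boldsymbol\xi|^2}{12}, \tag{2.2}$$

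where $\mathbf w(T):=\int\Psi(\mathbf x)(T^{-1}(\mathbf x)-\mathbb 1_d/2)\,d\mathbf x$. The aim is thus to make $T^*\Psi$ affine, whereas importance sampling alone aims to make it constant.

By (2.1), a bypass map preserves the masses of the positive and negative parts. An affine function of one variable can match both. For $f\in L^2$ with $m_\pm(f):=\int f^\pm$ not both zero, put

$$\xi_f:=2\big(\sqrt{m_+(f)}+\sqrt{m_-(f)}\big)^2,\qquad p_f(t):=\int f-\xi_f\,(t-1/2). \tag{2.3}$$

Then $p_f(t)=\xi_f(t_f-t)$ with $t_f=\sqrt{2m_+(f)/\xi_f}$, and hence $\int_0^1p_f^\pm=m_\pm(f)$.

### 2.3. The barrier for monotone maps

Let $\mathbf x_{-i}$ denote the coordinates other than $x_i$, and set

$$\Delta_i:=\int\max_{0\le t\le1}\Big|\int_0^t\Psi\,dx_i-\frac12\int_0^1\Psi\,dx_i\Big|\,d\mathbf x_{-i}.$$

**Proposition 2.2.** *Let $T$ be a bypass map. If the $i$-th component of $T^{-1}$ is monotone in $x_i$, then $|w_i(T)|\le\Delta_i$. If this holds for every $i$, then for all $\boldsymbol\xi$,*

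$$\Sigma(T,\boldsymbol\xi)\ge4m_+m_--12\sum_{i=1}^d\Delta_i^2 .$$

The hypothesis covers componentwise maps, including the exponential and Gaussian transforms of [8]. It also covers Rosenblatt transforms in any order of the variables, and maps whose inverse is the gradient of a convex function. For $\Psi(\mathbf x)=\prod_i\sin(2\pi nx_i)$ we have $\Delta_i=A/(2n)$. All these maps then leave at least the fraction $1-3d/n^2$ of the sign barrier.

## 3. Constructions

### 3.1. Two or more dimensions

We describe the map through the successive integrands that its inversions are to approximate. Let $f\in L^2$ be nonzero and have one sign on each cell of the uniform grid of mesh $1/n$. Write $\mathbf x=(x_1,x_2,\mathbf y)$, with $\mathbf y$ absent when $d=2$. For $j=1,\dots,n$, define

$$a_j(x_2,\mathbf y):=\int_{(j-1)/n}^{j/n}f\,dx_1,\qquad b_{j,\pm}(\mathbf y):=\int_0^1a_j^\pm(x_2,\mathbf y)\,dx_2 .$$

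Then $\sum_j\int b_{j,\pm}\,d\mathbf y=m_\pm(f)$. Put $\pi_\pm:=p_f^\pm/m_\pm(f)$, with $0/0:=0$.

**(A) Slots and offsets.** If $d\ge3$, fix $K\in\mathbb N$ and choose a measurable function $\ell(\mathbf y)\in\{0,\dots,K-1\}$ such that

$$\int_{\{\ell=r\}}b_{j,\pm}\,d\mathbf y=\frac1K\int b_{j,\pm}\,d\mathbf y\qquad\text{for all } r,\ j\text{ and both signs}. \tag{3.1}$$

Such a function exists by repeated use of Lyapunov's theorem, which states that finitely many finite nonatomic measures have a convex joint range [17, Theorem 5.5]. If $d=2$, take $K=1$ and $\ell=0$. Divide $(0,1)$ into $N:=K+2n-1$ equal consecutive slots $I_1,\dots,I_N$.

**(B) Recording the sign in the first coordinate:**

$$f_1:=N\sum_{j=1}^n\Big[a_j^+(x_2,\mathbf y)\,\mathbb 1_{I_{\ell(\mathbf y)+2j-1}}(x_1)-a_j^-(x_2,\mathbf y)\,\mathbb 1_{I_{\ell(\mathbf y)+2j}}(x_1)\Big].$$

**(C) Transferring the sign to the second coordinate:**

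$$f_2:=N\sum_{j=1}^n\Big[b_{j,+}(\mathbf y)\,\pi_+(x_2)\,\mathbb 1_{I_{\ell(\mathbf y)+2j-1}}(x_1)-b_{j,-}(\mathbf y)\,\pi_-(x_2)\,\mathbb 1_{I_{\ell(\mathbf y)+2j}}(x_1)\Big].$$

**(D) Averaging.** If $d\ge3$, set $f_i:=\int_0^1f_{i-1}\,dx_i$ for $i=3,\dots,d$. If $d=2$, set $f_3:=\int_0^1f_2\,dx_1$.

Line **(B)** introduces oscillations in $x_1$. In dimension two, an extra inversion removes them. In higher dimensions, the offsets make them cancel in the averages over $\mathbf y$ that are taken anyway.

### 3.2. One dimension

For $d=1$, define

$$Y(x):=\int_0^x\Psi-\frac\mu2,\qquad q_\kappa:=\frac{|\Psi|(1-\kappa Y)^{-1/2}}{\int|\Psi|(1-\kappa Y)^{-1/2}}. \tag{3.2}$$

Here $\kappa$ ranges over the set $\mathscr K$ of real numbers for which $\kappa Y\le1$ on $[0,1]$ and the denominator is finite. The associated map is the quantile function of $q_\kappa$. The value $\kappa=0$ gives the classical proposal.

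## 4. Variance analysis

We state the results here and prove them in Appendix A.

### 4.1. Two or more dimensions: the minimal number of inversions

**Theorem 4.1.** *Let $d\ge2$.*

**(i)** *For every $\Psi\in L^2((0,1)^d)$ and $\varepsilon>0$, there is a composition $T$ of $\max\{d,3\}$ smooth inversions such that*

$$\Sigma(T,\xi_\Psi\mathbf e_2)<\varepsilon,\qquad\xi_\Psi=2(\sqrt{m_+}+\sqrt{m_-})^2 .$$

*The inversions are applied to the coordinates $d,d-1,\dots,1$ if $d\ge3$, and to the coordinates $1,2,1$ if $d=2$.*

**(ii)** *There is a trigonometric polynomial $\Psi$ for which $\inf\Sigma(T,\boldsymbol\xi)>0$, where the infimum is over all $\boldsymbol\xi\in\mathbb R^d$ and all compositions of fewer than $\max\{d,3\}$ inversions, smooth or not.*

No regularity of $\Psi$ or of its sign pattern is assumed. For $d\ge3$ the sampler visits each coordinate once, like the Rosenblatt transform. The only difference is that each conditional law may also depend on the uniform numbers not yet transformed. That dependence is unnecessary for generating a law, but Proposition 2.2 shows that **(i)** fails without it.

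### 4.2. One dimension: the optimal proposal

**Theorem 4.2.** *Let $d=1$ and $\Psi\ne0$ almost everywhere.*

**(i)** *The variance $\Sigma$ attains its minimum over all bypass maps and all $\xi\in\mathbb R$. Every optimal proposal density equals $q_\kappa$ for some $\kappa\in\mathscr K$, and*

$$\min_{T,\xi}\Sigma(T,\xi)=\min_{\kappa\in\mathscr K}\Big[\int\frac{\Psi^2}{q_\kappa}-12\Big(\int Yq_\kappa\Big)^2\Big]-\mu^2. \tag{4.1}$$

**(ii)** *The classical proposal $q_0$ can be optimal only if $\int|\Psi|Y=0$.*

**(iii)** *The minimum is zero if and only if $\Psi$ changes sign at most once.*

Attainment in **(i)** needs an argument, because for a large fixed coefficient a minimizing sequence of proposals may concentrate at an extremum of $Y$. The proof shows that such coefficients are never optimal.

The condition in **(ii)** says that the control variate is useless under $q_0$. So whenever it helps at all, optimizing the proposal first and the coefficient second is strictly suboptimal. Together, Theorems 4.1 and 4.2 also show that adding a dummy variable to an oscillating univariate integrand lowers the infimum from a positive number to zero.

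### 4.3. Attainment and Lipschitz constraints

Whether zero variance is attained depends only on the topology of the sign pattern.

**Theorem 4.3.** *Let $d\ge1$ and $m_+m_->0$. Some bypass map and coefficient satisfy $\Sigma(T,\boldsymbol\xi)=0$ if and only if there is a homeomorphism $h$ of $(0,1)^d$ such that $\Psi>0$ a.e. on $h(\{u_1\le1/2\})$ and $\Psi<0$ a.e. on $h(\{u_1\ge1/2\})$.*

For example, the condition holds if $\Psi$ is positive below, and negative above, the graph of a continuous function from $(0,1)^{d-1}$ to $(0,1)$.

To quantify an obstruction, for $L\ge1$ let $\sigma_L^2$ be the infimum of $\Sigma(T,\boldsymbol\xi)$ over all $\boldsymbol\xi$ and all bypass maps with Lipschitz constant at most $L$.

**Theorem 4.4.** *Let $d\ge2$. The constants below depend only on $\Psi$ and $d$.*

**(i)** *Suppose that, up to a null set, $\{\Psi>0\}$ is the union of two sets of positive measure at positive distance. Then $\sigma_L^2\ge c/L$ for some $c>0$ and all $L\ge1$.*

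**(ii)** *Suppose that, on each cell of a uniform grid, $\Psi$ agrees with a function that is smooth and nonvanishing on the closed cell. Then $\sigma_L^2\le C/L$ for some $C$ and all $L\ge1$.*

When both hypotheses hold, the rate is exactly $1/L$. An example is the integrand equal to $-1$ for $1/3<x_1<2/3$ and to $1$ elsewhere. The isoperimetric mechanism behind **(i)** is familiar from Lipschitz generators of multimodal laws [18]. The maps used for **(ii)** differ from those of Theorem 4.1, and we claim no bound on their number of inversions.

## 5. Illustrations

Let $d=1$ and $\Psi(x)=\sin(2\pi kx)$ with $k\in\mathbb N$. Then $\mu=0$ and $A=2/\pi$, and $Y$ is uniform on $[0,A/(2k)]$ under $q_0$. Put $s:=\sqrt{1-\kappa A/(2k)}$ and $c:=(1-s)/(1+s)\in(-1,1]$. Direct integration gives

$$\int\frac{\Psi^2}{q_\kappa}=A^2\Big(1+\frac{c^2}3\Big),\qquad\int Yq_\kappa=\frac{A(3+c)}{12k}.$$

The minimum in (4.1) occurs at $c=3/(4k^2-1)$ and equals

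$$\frac{16}{\pi^2}\,\frac{k^2-1}{4k^2-1}.$$

**Table 2.** Estimator variances for $\sin(2\pi kx)$, evaluated from closed forms.

| $k$ | Crude | Control variate alone | $q_0$ alone | $q_0$ with control variate | Optimum |
|---|---|---|---|---|---|
| 1 | 0.5 | 0.1960 | 0.4053 | 0.1013 | 0 |
| 2 | 0.5 | 0.4240 | 0.4053 | 0.3293 | 0.3242 |
| 3 | 0.5 | 0.4662 | 0.4053 | 0.3715 | 0.3705 |

For $k=1$ the optimal density is $(\pi/2)\sin(\pi x)$, which gives $T^*\Psi(u)=(4/\pi)(1-2u)$. This density is largest at $x=1/2$, where the classical proposal vanishes.

Next, let $\Psi(\mathbf x)=\sin(2\pi x_1)\sin(2\pi x_2)$, with crude variance $1/4$ and sign barrier $16/\pi^4\approx0.1643$. Every componentwise map has $\mathbf w(T)=0$, so it cannot go below the barrier. Applying the linear control variates first does not help either, since the corresponding norm in Table 1(a) is convex and even in $\boldsymbol\xi$. By Theorem 4.1, three smooth inversions and the variate $(16/\pi^2)(u_2-1/2)$ make the variance arbitrarily small.

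## 6. Concluding remarks

We have identified the benchmark that replaces the sign barrier when the uniform input of a sampler is used as control variates. It is zero in every dimension above one, and in dimension one it is given by (4.1) for integrands that are nonzero almost everywhere.

These results describe what a family of estimators can achieve, and they do not provide a learning algorithm. They do suggest that an adaptive scheme should train the map on (2.2) itself, and should let each inversion depend on all the other coordinates. The cost of learning such maps remains to be studied. The exact infimum over Rosenblatt transforms for $d\ge2$ also remains open, as Proposition 2.2 only bounds it from below.

## Appendix A. Proofs

**Proof of Proposition 2.2.** A nondecreasing function $v:(0,1)\to[0,1]$ is a.e. a mixture of the indicators $\mathbb 1_{(t,1)}$, $t\in[0,1]$. On each line in direction $i$,

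$$\int_0^1\Psi\,(\mathbb 1_{(t,1)}-1/2)\,dx_i=\frac12\int_0^1\Psi\,dx_i-\int_0^t\Psi\,dx_i .$$

For nonincreasing $v$, apply this to $1-v$. Integration over the lines gives $|w_i|\le\Delta_i$. The second claim follows from (2.2), since $\int\Psi^2/q\ge A^2$ and $2\langle\boldsymbol\xi,\mathbf w\rangle+|\boldsymbol\xi|^2/12\ge-12|\mathbf w|^2$. □

For $f,g\in L^2$, write $f\xrightarrow{i}g$ if $g$ lies in the $L^2$-closure of the set of all $S^*f$, with $S$ a smooth inversion in coordinate $i$. Such relations can be chained. If $f_0\xrightarrow{i_1}\cdots\xrightarrow{i_k}f_k$, then $f_k$ is a limit of functions $(S_1\circ\cdots\circ S_k)^*f_0=S_k^*\cdots S_1^*f_0$, with $S_r$ acting on coordinate $i_r$. Indeed, choose $S_k$ first, then $S_{k-1}$, and so on, making each error small relative to the norms of the bounded operators already chosen.

**Lemma A.1.** *Let $f,g\in L^2((0,1)^d)$. Suppose that almost every line in direction $i$ has two partitions into the same finite number of consecutive intervals, with the following property: $f$ has one sign on the $j$-th interval of the first, $g$ has one sign on the $j$-th interval of the second, and the two integrals agree, for each $j$. Zero values are allowed. Then $f\xrightarrow{i}g$.*

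*Proof.* First let $d=1$. The hypothesis gives $\|f\|_1=\|g\|_1$ and a piecewise linear function $\Gamma$, with slopes $\pm1$, such that

$$\int_0^xf=\Gamma\Big(\int_0^x|f|\Big),\qquad\int_0^ug=\Gamma\Big(\int_0^u|g|\Big).$$

Fix $\varepsilon>0$. Mollify $|g|+\varepsilon$ periodically, and then $|f|+\varepsilon$. This gives smooth functions $\beta,\alpha\ge\varepsilon$ with equal integrals and

$$\big\|\beta-|g|-\varepsilon\big\|_2\le\varepsilon,\qquad\big\|\alpha-|f|-\varepsilon\big\|_2\le\varepsilon\sqrt{\varepsilon/\max\beta}\le\varepsilon.$$

Define a smooth inversion $S$ by $\int_0^{S(u)}\alpha=\int_0^u\beta$. Then $S^*\alpha=\beta$ and $S'\le\max\beta/\varepsilon$, so $S^*$ has norm at most $\sqrt{\max\beta/\varepsilon}$ on $L^2$. Hence

$$\|S^*f\|_2\le\|S^*(|f|+\varepsilon)\|_2\le\|\beta\|_2+\varepsilon\le\|g\|_2+3\varepsilon. \tag{A.1}$$

Moreover, for every $u$,

$$\Big|\int_0^u(S^*f-g)\Big|\le\Big|\int_0^{S(u)}|f|-\int_0^u|g|\Big|\le\big\|\alpha-|f|\big\|_1+\big\|\beta-|g|\big\|_1\le4\varepsilon .$$

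Thus $S^*f\to g$ weakly in $L^2$ as $\varepsilon\downarrow0$, and (A.1) makes the convergence strong.

Now let $d\ge2$. Write $\mathbf z=\mathbf x_{-i}$, and let $f_{\mathbf z},g_{\mathbf z}$ be the restrictions to the line indexed by $\mathbf z$. Let $S_\rho$ be the univariate smooth inversion with density $\rho$. For fixed $h\in L^2(0,1)$, the map $\rho\mapsto S_\rho^*h$ is continuous from the uniform norm to $L^2$. This is clear for continuous $h$, and it extends by density because $\|S_\rho^*h\|_2^2\le\|h\|_2^2/\min\rho$.

Take a sequence $\rho_1\equiv1,\rho_2,\dots$ of smooth positive densities that is uniformly dense among all such densities. By the univariate case,

$$\min_{l\le M}\|S_{\rho_l}^*f_{\mathbf z}-g_{\mathbf z}\|_2^2\downarrow0\qquad(M\uparrow\infty)$$

for a.e. $\mathbf z$, and the left side is at most $\|f_{\mathbf z}-g_{\mathbf z}\|_2^2$. Fix $M$ so that its integral is below $\varepsilon$. Let $E_l$ be the measurable set on which $l$ is the first minimizing index.

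Periodic mollification of the indicators $\mathbb 1_{E_l}$ gives smooth partitions of unity $(\chi_l^{(r)})_{l\le M}$ that converge to them a.e. The densities $\sum_l\chi_l^{(r)}(\mathbf z)\rho_l(x_i)$ define smooth inversions $S^{(r)}$ and have a common positive lower bound. The continuity just noted and dominated convergence give $\lim_r\|(S^{(r)})^*f-g\|_2^2<\varepsilon$. □

**Proof of Theorem 4.1.** **(i)** First take $f$ as in Section 3.1, and regard $p_f$ as a function of the second coordinate. We check each step against Lemma A.1.

On a line in direction $1$, the function $f$ has one sign on the $j$-th grid interval, with integral $a_j$. Since at most one of $a_j^\pm$ is nonzero, the same holds for $f_1$ on $I_{\ell+2j-1}\cup I_{\ell+2j}$. These unions are consecutive, and $f_1$ vanishes outside them. Hence $f\xrightarrow{1}f_1$.

On a line in direction $2$, at most one indicator in **(B)** is nonzero. There $f_1$ and $f_2$ each have one sign and have equal integrals. Hence $f_1\xrightarrow{2}f_2$.

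Wherever $f_2$ is nonzero, it has the sign of $p_f(x_2)$. This property survives averaging over any coordinate other than $x_2$. Each average in **(D)** is therefore taken along lines of one sign, and Lemma A.1 applies to it.

If $d=2$, then $f_3=m_+(f)\pi_+-m_-(f)\pi_-=p_f$. If $d\ge3$, then

$$f_d=\omega_+(x_1)\pi_+(x_2)-\omega_-(x_1)\pi_-(x_2),$$

where, by (3.1), for $x_1\in I_l$,

$$\omega_+(x_1)=\frac NK\sum_{j:\ 0\le l-2j+1<K}\int b_{j,+}\,d\mathbf y,\qquad\omega_-(x_1)=\frac NK\sum_{j:\ 0\le l-2j<K}\int b_{j,-}\,d\mathbf y .$$

So $0\le\omega_\pm\le(N/K)m_\pm(f)$, with equality on the right for $2n\le l\le K$. As $K\uparrow\infty$ with $n$ fixed, $N/K\to1$ and the remaining slots have total length tending to zero. Thus $f_d\to p_f$ in $L^2$. In both cases, chaining gives

$$\inf_T\|T^*f-p_f\|_2=0 \tag{A.2}$$

over compositions of the stated form.

For general $\Psi$, approximate $\{\Psi>0\}$ in measure by a union of grid cells. Let $f=|\Psi|$ on that union and $f=-|\Psi|$ elsewhere. Then $\|f-\Psi\|_1$ can be made arbitrarily small, and $p_f\to p_\Psi$ uniformly. Since $|T^*f|=|T^*\Psi|$, expanding the squares and using (2.1) gives

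$$\|T^*\Psi-p_f\|_2^2=\|T^*f-p_f\|_2^2+2\int p_f\,T^*(f-\Psi)\le\|T^*f-p_f\|_2^2+2\|p_f\|_\infty\|f-\Psi\|_1 .$$

The last term does not depend on $T$. Choosing $f$ first and then $T$ by (A.2) makes $\Sigma(T,\xi_\Psi\mathbf e_2)=\|T^*\Psi-p_\Psi\|_2^2$ arbitrarily small.

**(ii)** For $d\ge3$, take $\Psi=\sum_i\cos(2\pi x_i)$. Fewer than $d$ inversions leave some coordinate $i$ unchanged, so $\int T^*\Psi\,\cos(2\pi u_i)\,d\mathbf u=1/2$. The function $\cos(2\pi u_i)$ is orthogonal to all affine functions and has squared norm $1/2$. The Cauchy–Schwarz inequality gives $\Sigma\ge1/2$.

For $d=2$, take

$$\Psi(\mathbf x)=0.01+\sin(20\pi x_1)\sin(20\pi x_2).$$

Then $A\ge4/\pi^2-0.01>0.39$ and $\Delta_1\le0.005+1/(5\pi^2)<0.026$. Suppose that $\Sigma(T_r,\boldsymbol\xi_r)\to0$, with each $T_r$ composed of at most two inversions.

Two inversions in the same coordinate form one inversion, the identity is an inversion, and $\Psi$ is symmetric in its variables. We may therefore assume that $T_r$ acts as $(u_1,u_2)\mapsto(u_1,x_2)\mapsto(x_1,x_2)$. Then $u_1$, as a function of $\mathbf x$, is monotone in $x_1$. Likewise $x_2$, as a function of $\mathbf u$, is monotone in $u_2$.

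Put $R_r:=T_r^*\Psi$. Since $\|R_r\|_1=A$, the coefficients $\boldsymbol\xi_r$ are bounded. Along a subsequence, $R_r$ converges in $L^2$ to

$$p(\mathbf u)=0.01-\xi_1(u_1-1/2)-\xi_2(u_2-1/2),\qquad\|p\|_1=A.$$

Proposition 2.2 gives $|\xi_1|/12=\lim_r|w_1(T_r)|\le\Delta_1$, so $|0.01-\xi_1(u_1-1/2)|<0.17$. Hence $0.39<0.17+|\xi_2|/4$, that is, $|\xi_2|>0.88$. It follows that $p<-0.05$ on one of the strips $\{u_2<1/4\}$ and $\{u_2>3/4\}$. Call this strip $B$.

Fix $\delta>0$ so small that $\Psi>0$ on both $\{x_2<\delta\}$ and $\{x_2>1-\delta\}$. The integral of $\Psi$ over each is $0.01\delta$. By monotonicity in $u_2$, the preimage $E_r$ of one of them under $T_r$ meets every vertical line in an interval abutting the same edge as $B$. Therefore $\mathrm{Leb}(E_r)\le4\,\mathrm{Leb}(E_r\cap B)$.

On $E_r\cap B$ we have $R_r-p>0.05$ a.e., so $\mathrm{Leb}(E_r)\to0$. This contradicts

$$0.01\delta=\int_{E_r}R_r\le\mathrm{Leb}(E_r)^{1/2}\|R_r\|_2,$$

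because $\|R_r\|_2$ is bounded. □

**Proof of Theorem 4.2.** **(i)** Replacing $u$ by $1-u$ only changes the sign of $\xi$, so we may take $T$ increasing. Then $T^{-1}$ is the distribution function of $q$, and integration by parts gives $w(T)=-\int Yq$. The variance becomes

$$\Sigma(q,\xi)=\int\frac{\Psi^2}q-2\xi\int Yq+\frac{\xi^2}{12}-\mu^2 .$$

Let $\Sigma_*(\xi):=\inf_q\Sigma(q,\xi)$. The function $\Sigma_*(\xi)-\xi^2/12$ is Lipschitz, so $\Sigma_*$ attains its minimum.

For $\lambda\ge\max(2\xi Y)$, apply the arithmetic–geometric mean inequality to $\Psi^2/q+(\lambda-2\xi Y)q$. This gives

$$\Sigma(q,\xi)\ge\Lambda(\lambda,\xi):=2\int|\Psi|\sqrt{\lambda-2\xi Y}-\lambda+\frac{\xi^2}{12}-\mu^2, \tag{A.3}$$

with equality exactly when

$$q=|\Psi|/\sqrt{\lambda-2\xi Y}\quad\text{a.e.} \tag{A.4}$$

The level sets of $Y$ are null, because $Y'=\Psi\ne0$ a.e. We claim that, whenever $\xi$ minimizes $\Sigma_*$, some such $\lambda$ makes (A.4) a probability density.

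If $\xi=0$, take $\lambda=A^2$. Otherwise we may assume $\xi>0$, after replacing $\Psi$ by $-\Psi$ if necessary. Put

$$h:=\max Y,\qquad r_0:=\int|\Psi|(h-Y)^{-1/2}\in(0,\infty],\qquad J:=\int|\Psi|(h-Y)^{1/2}.$$

As $\lambda$ increases from $2\xi h$, the integral of (A.4) decreases continuously from $r_0/\sqrt{2\xi}$ to zero. It thus suffices to exclude $\sqrt{2\xi}>r_0$, and we may assume $r_0<\infty$. Define

$$k(r):=\Lambda(r^2h,r^2/2)=2rJ-r^2h+r^4/48-\mu^2 .$$

By (A.3), $\Sigma_*(r^2/2)\ge k(r)$, with equality at $r=r_0$.

The function $Y$ travels from $-\mu/2$ up to $h$ and then down to $\mu/2$, and $|\Psi|=|Y'|$. With $a:=\sqrt{h+\mu/2}$ and $b:=\sqrt{h-\mu/2}$, a change of variables on these two stretches gives

$$r_0\ge2(a+b),\qquad J\ge\tfrac23(a^3+b^3).$$

Since $2h=a^2+b^2$,

$$\begin{aligned}12k'(r)&\ge r^3-12(a^2+b^2)r+16(a^3+b^3)\\&=\big(r-2(a+b)\big)\big(r^2+2(a+b)r-8(a^2-ab+b^2)\big).\end{aligned}$$

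For $r>2(a+b)$, the first factor is positive and the second exceeds $24ab\ge0$. Hence $\Sigma_*(r^2/2)\ge k(r)>k(r_0)=\Sigma_*(r_0^2/2)$ for all $r>r_0$. This proves the claim.

It follows that the joint minimum is attained and that every minimizer satisfies (A.4). Optimality in $\xi$ gives $\xi=12\int Yq$. Then (A.4) yields

$$\lambda=\int(\lambda-2\xi Y)q+2\xi\int Yq=\int\frac{\Psi^2}q+\frac{\xi^2}6>0.$$

Thus $q=q_\kappa$ with $\kappa=2\xi/\lambda$, and (4.1) follows.

**(ii)** As $Y$ is not constant, (A.4) is proportional to $|\Psi|$ only if $\xi=0$. In that case $\int Yq_0=\xi/12=0$.

**(iii)** If the minimum is zero, then $T^*\Psi$ is affine for a monotone $T$, so $\Psi$ changes sign at most once. Conversely, after replacing $\Psi$ by $-\Psi$ if necessary, suppose that it is first positive and then negative, where one part may be empty. The equation $\int_0^{T(u)}|\Psi|=\int_0^u|p_\Psi|$ defines a bypass map with $T^*\Psi=p_\Psi$. □

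**Proof of Theorem 4.3.** Suppose that $T^*\Psi=p$ is affine. By (2.1), $p$ takes both signs. Since $T$ preserves null sets, $\Psi>0$ a.e. on $T(\{p\ge0\})$ and $\Psi<0$ a.e. on $T(\{p\le0\})$. Radial stretching about any interior point identifies the open hypercube with $\mathbb R^d$ and preserves the half-spaces through that point. Two such identifications and an orthogonal map give a homeomorphism $h_0$ carrying $\{u_1\le1/2\}$ onto $\{p\ge0\}$ and $\{u_1\ge1/2\}$ onto $\{p\le0\}$. Take $h=T\circ h_0$.

For the converse, we use the theorem of Oxtoby and Ulam [14]. Suppose that two finite Borel measures on a closed box have equal mass, have no atoms, charge every nonempty open set and vanish on the boundary. Then a homeomorphism fixing the boundary pointwise carries one to the other.

After reparametrizing $u_1$, we may assume that the hypothesis holds with $1/2$ replaced by the zero $t_\Psi$ of $p_\Psi$. The set $h(\{u_1=t_\Psi\})$ is null, since both sign conditions hold a.e. on it. On each of the two closed boxes into which $\{u_1=t_\Psi\}$ cuts the hypercube, consider the measures

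$$p_\Psi^\pm(u_1)\,d\mathbf u\qquad\text{and}\qquad B\mapsto\int_{h(B\cap(0,1)^d)}\Psi^\pm ,$$

with the sign appropriate to that box. They satisfy the conditions above. The two resulting homeomorphisms glue to a homeomorphism $\varphi$, and $T:=h\circ\varphi$ satisfies $\int_{T(B)}\Psi^\pm=\int_Bp_\Psi^\pm(u_1)\,d\mathbf u$ for all Borel sets $B$. Both $\Psi$ and $p_\Psi$ are nonzero a.e., so $T$ and $T^{-1}$ preserve null sets. Thus $T$ is a bypass map and $\Sigma(T,\xi_\Psi\mathbf e_1)=0$. □

**Proof of Theorem 4.4.** **(i)** Let $B_1,B_2$ be the two sets, let $r$ be their distance, and put $m:=\min_i\int_{B_i}\Psi>0$. Take an $L$-Lipschitz bypass map $T$ and any $\boldsymbol\xi$. Write $R:=T^*\Psi$ and $p:=\mu-\langle\boldsymbol\xi,\cdot-\mathbb 1_d/2\rangle$. We may assume $\|R-p\|_2\le m/4$, as otherwise the bound is immediate. Then $\|p\|_1\le2A$, so $\|p\|_\infty\le M$ for a constant $M$ depending only on $A$ and $d$.

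The set $D:=\{p>m/4\}$ is convex, and

$$\frac{3m}4\le\int_{T^{-1}(B_i)}p\le\frac m4+M\,\mathrm{Leb}\big(D\cap T^{-1}(B_i)\big).$$

The function $\varphi:=\min\{1,\mathrm{dist}(T(\cdot),B_1)/r\}$ is $(L/r)$-Lipschitz. By the last display, it equals each of $0$ and $1$ on a subset of $D$ of measure at least $m/(2M)$.

The Poincaré inequality for convex domains [1] states that $\int_D|\varphi-\varphi_D|\le\frac12\mathrm{diam}(D)\int_D|\nabla\varphi|$, where $\varphi_D$ is the mean over $D$. Within $D$, the gradient vanishes a.e. outside $E:=D\cap\{0<\varphi<1\}$. Hence

$$\frac m{2M}\le\frac{\sqrt d}2\,\frac Lr\,\mathrm{Leb}(E).$$

On $E$ we have $T(\mathbf u)\notin B_1\cup B_2$, so $R\le0$ a.e., whereas $p>m/4$. Therefore $\Sigma\ge(m/4)^2\,\mathrm{Leb}(E)\ge m^3r/(16M\sqrt d\,L)$.

**(ii)** Below, $C$ denotes constants independent of $\delta$. List the closed cells $Q_j$ with the positive ones first. Cut the hypercube along $u_1$ into consecutive slabs $P_j$ of volume $A^{-1}\int_{Q_j}|\Psi|$. The rescaled Rosenblatt transform is an orientation-preserving smooth diffeomorphism $M_j:P_j\to Q_j$ with $|\Psi(M_j)|\det\nabla M_j=A$. Let $\mathsf d_s$ denote dilation by the factor $s$ about the center of the box in question.

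We first join half-size copies of the $M_j$ into one map. The disc theorem [15] states that two orientation-preserving smooth embeddings of a closed $d$-ball in a connected oriented $d$-manifold differ by a compactly supported diffeomorphism. The maps $\mathsf d_{1/2}M_j\mathsf d_{1/2}^{-1}$ extend to embeddings of slightly larger smooth balls around $\mathsf d_{1/2}P_j$, with disjoint domains and disjoint images in the open hypercube. Apply the theorem successively, each time in the complement of the balls already placed, which is connected because $d\ge2$. We obtain a diffeomorphism $H$ of the hypercube, equal to the identity near the boundary, with $H=\mathsf d_{1/2}M_j\mathsf d_{1/2}^{-1}$ on $\mathsf d_{1/2}P_j$.

For $0<\delta\le1/2$, let $e$ be the piecewise linear function through $(0,0)$, $(1-\delta,1/2)$ and $(1,1)$. The map $\mathbf v\mapsto e(|\mathbf v|_\infty)\mathbf v/|\mathbf v|_\infty$ is a homeomorphism of $[-1,1]^d$ fixing the boundary. It is $(C/\delta)$-Lipschitz and has a $C$-Lipschitz inverse. On the layer $|\mathbf v|_\infty>1-\delta$, its Jacobian lies between $2^{-d}/\delta$ and $1/\delta$. Transplant it affinely to all the $P_j$ to obtain $E_P$, and to all the $Q_j$ to obtain $E_Q$. Then

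$$T_\delta:=E_Q^{-1}\circ H\circ E_P$$

is a $(C/\delta)$-Lipschitz bypass map.

On $\mathsf d_{1-\delta}P_j$ we have $T_\delta=\mathsf d_{1-\delta}M_j\mathsf d_{1-\delta}^{-1}$. So on these boxes $T_\delta^*\Psi=g+O(\delta)$, where $g(\mathbf u):=A\,\mathrm{sgn}(m_+/A-u_1)$. The remaining layers have measure at most $d\delta$ and are mapped onto the layers of the $Q_j$. There the factors of order $1/\delta$ and $\delta$ in the Jacobian cancel, so $|T_\delta^*\Psi|\le C$. Altogether $\|T_\delta^*\Psi-g\|_2^2\le C\delta$.

Finally, let $S$ replace $u_1$ by $A^{-1}\int_0^{u_1}|p_\Psi|$. This is a fixed Lipschitz bypass map, $S^*$ is bounded on $L^2$, and $S^*g=p_\Psi(u_1)$. Hence $T_\delta\circ S$ is $(C/\delta)$-Lipschitz and $\Sigma(T_\delta\circ S,\xi_\Psi\mathbf e_1)\le C\delta$. Take $\delta=C/L$ for large $L$, and use the identity map for the remaining values of $L$. □

## Appendix B. Technical notes

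### B.1. The order of the two techniques

Our results settle the comparison raised in [8, Section B.1] when the proposal is unrestricted. With control variates first, the infimum in Table 1(a) vanishes only if some $\Psi+\langle\boldsymbol\xi,\cdot-\mathbb 1_d/2\rangle$ has one sign. For $d\ge2$, importance sampling first therefore never has a larger infimum, and it has a strictly smaller one for all other integrands.

For $d=1$, neither order dominates. For $\sin(2\pi x)$, only importance sampling first reaches zero. For $x-1/2+\cos^2(2\pi x)$, which changes sign at least twice, only control variates first does.

### B.2. Polynomial variates in one dimension

**Proposition B.1.** *Let $d=1$, $\Psi\ne0$ a.e. and $m\ge1$. Allow the control term in (1.3) to be any polynomial in $U$ of degree at most $m$ with mean zero. The infimum of the variance is zero if and only if $\Psi$ changes sign at most $m$ times, and it is then attained.*

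*Proof.* Suppose that the infimum is zero. Since $\|T^*\Psi\|_1=A$, there are increasing bypass maps $T_r$ such that $T_r^*\Psi$ converges in $L^2$ to a polynomial $p$ of degree at most $m$. Split $[0,1]$ into at most $m+1$ intervals on which $p$ has one sign. Along a subsequence, the images of their endpoints under $T_r$ converge. By (2.1), $\Psi$ has no mass of the opposite sign on any limiting interval.

Conversely, let $\Psi$ change sign exactly $k\le m$ times. By Theorem 4.2 we may assume $k\ge2$. Put $F(x):=\int_0^x\Psi$. A theorem of Davis [3] states that any $k$ numbers whose successive differences are nonzero and alternate in sign are, in order, the values of a real polynomial of degree $k+1$ at $k$ simple real critical points. Let $P$ be such a polynomial for the values of $F$ at the sign changes.

Beyond its outermost critical points, $P$ is monotone and unbounded. After an increasing affine change of variable, its critical points therefore lie in $(0,1)$, with $P(0)=F(0)$ and $P(1)=F(1)$. Then $P'$ and $\Psi$ have the same integrals over corresponding intervals of constant sign. The bypass map defined by $\int_0^{T(u)}|\Psi|=\int_0^u|P'|$ satisfies $T^*\Psi=P'$, and the control term $\mu-P'(U)$ gives zero variance. □

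### B.3. Realization by a bypass distribution

Let $T$ be a composition of smooth inversions. For $t\in[0,1]$, form $T_t$ by replacing each density $\rho$ by $1-t+t\rho$. Fix $\boldsymbol\theta_1\ne0$ in $\mathbb R^d$. Choose a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=0$ and $\chi(\boldsymbol\theta_1)=1$. Choose also a smooth map $\mathbf b$ that vanishes at $0$ and $\boldsymbol\theta_1$ and equals the identity outside a ball. With $\Phi_d$ the componentwise standard normal distribution function, set

$$G(\mathbf z;\boldsymbol\theta):=T_{\chi(\boldsymbol\theta)}^{-1}\big(\Phi_d(\mathbf z-\mathbf b(\boldsymbol\theta))\big),\qquad g:=\det\nabla_{\mathbf z}G .$$

This smooth family is the Gaussian shift family for large $\boldsymbol\theta$, and $G$ is Lipschitz in $\boldsymbol\theta$ uniformly in $\mathbf z$. It satisfies [8, Assumption 2.1], and $G(G^{-1}(\cdot;\boldsymbol\theta_1);0)=T$. It need not satisfy the additional convexity condition that [8] uses for the parameter search.

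## References

[1] G. Acosta, R.G. Durán, An optimal Poincaré inequality in $L^1$ for convex domains, Proc. Amer. Math. Soc. 132 (2004) 195–202.

[2] M. Crespo, A. Jarabo, A. Muñoz, Primary-space adaptive control variates using piecewise-polynomial approximations, ACM Trans. Graph. 40 (3) (2021).

[3] C. Davis, Extrema of a polynomial, Amer. Math. Monthly 64 (1957) 679–680.

[4] T. Heimel, T. Plehn, R. Revelli, S. Vent, R. Winterhalder, Neural control variates at LO and NLO, arXiv:2607.23591 (2026).

[5] S.G. Henderson, R. Pasupathy, Combining control variates and likelihood ratios for variance reduction in simulation, arXiv:2611.40226 (2026).

[6] H. Kahn, A.W. Marshall, Methods of reducing sample size in Monte Carlo computations, J. Oper. Res. Soc. Amer. 1 (1953) 263–278.

[7] R. Kawai, Adaptive importance sampling Monte Carlo simulation for general multivariate probability laws, J. Comput. Appl. Math. 319 (2017) 440–459.

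[8] R. Kawai, Adaptive importance sampling and control variates, J. Math. Anal. Appl. 483 (2020) 123608.

[9] F. Koehler, V. Mehta, A. Risteski, Representational aspects of depth and conditioning in normalizing flows, in: International Conference on Machine Learning, 2021, arXiv:2010.01155.

[10] S. Liu, M.K. Titsias, P. Dellaportas, Transformed samplers with variance reduction, arXiv:2610.10870 (2026).

[11] T. Müller, B. McWilliams, F. Rousselle, M. Gross, J. Novák, Neural importance sampling, ACM Trans. Graph. 38 (5) (2019).

[12] T. Müller, F. Rousselle, A. Keller, J. Novák, Neural control variates, ACM Trans. Graph. 39 (6) (2020).

[13] A. Owen, Y. Zhou, Safe and effective importance sampling, J. Amer. Statist. Assoc. 95 (449) (2000) 135–143.

[14] J.C. Oxtoby, S.M. Ulam, Measure-preserving homeomorphisms and metrical transitivity, Ann. of Math. 42 (1941) 874–920.

[15] R.S. Palais, Extending diffeomorphisms, Proc. Amer. Math. Soc. 11 (1960) 274–277.

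[16] M. Rosenblatt, Remarks on a multivariate transformation, Ann. Math. Statist. 23 (1952) 470–472.

[17] W. Rudin, Functional Analysis, second ed., McGraw-Hill, 1991.

[18] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux, Can push-forward generative models fit multimodal distributions?, in: Advances in Neural Information Processing Systems 35, 2022.
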